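# An Elementary Hardness Proof for Mining Compressing Sequential Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Mörchen, Fradkin and Calders showed that mining compressing sequential patterns is NP-hard, and that the most compressing pattern cannot be approximated within any constant factor. The second result rests on the inapproximability of maximum edge biclique. It therefore depends on a specialized probabilistically checkable proof (PCP) and assumes that SAT has no randomized subexponential-time algorithm. We prove both results directly from three classical NP-complete problems, using Chebyshev's inequality and polynomial interpolation. For inapproximability we need only the weaker assumption that 3SAT has no deterministic algorithm running in time $n^{O(\log\log n)}$.

## 1 Introduction

A sequence database usually contains far more frequent patterns than anyone can inspect, and many are near copies of each other. One remedy is to keep only the patterns that shorten the description of the data. Lam et al. [1] developed this approach for sequences and supported their use of heuristics with a hardness theorem. Finding the best dictionary, the best encoding or the single most compressing pattern is NP-hard, and the last problem has no constant-factor approximation (Lemmas 1, 3 and 4 of [1]).

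Their reductions are short because the difficulty lies in the results they cite. Inapproximability is inherited from a theorem of Ambühl, Mastrolilli and Svensson [2] on bicliques, which is built on Khot's quasi-random PCP [3]. The assumption of [2] is inherited too, although [1] leaves it implicit: for some $\varepsilon>0$, SAT has no randomized algorithm running in time $2^{n^\varepsilon}$.

The biclique reduction uses only sorted sequences, which behave like itemsets. We use the fact that a sequence with repeated symbols can forbid a whole set of symbols while allowing all its proper subsets. With such constraints, interpolation alone creates an approximation gap. The contributions of this paper are as follows:

1. We prove the dictionary and encoding problems NP-hard by one reduction from exact cover.

2. We give an approximation-preserving reduction from independent set in hypergraphs to the most compressing pattern, which shows that the latter is NP-hard.

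3. We rule out every constant approximation factor, unless 3SAT is solvable in time $n^{O(\log\log n)}$. The proof uses no PCP, no low-degree test and no earlier inapproximability result.

## 2 Preliminaries

**2.1 Sequences and Patterns.** A *database* $D$ is a list of sequences of events, each event having a symbol and a timestamp. A *pattern* $P$ is a nonempty sequence of symbols. An *instance* of $P$ is an occurrence of $P$ as a subsequence, gaps allowed, in one sequence of $D$. Instances are *disjoint* if they share no event.

The input in [1] may include a window size that limits the span of an instance. Our reductions use the timestamps $1,2,\dots$ and a window as long as the longest sequence, so the window excludes nothing.

**2.2 Hypergraphs.** A *hypergraph* $G=(V,E)$ has a nonempty vertex set $V$ and a list $E$ of *edges*, each a set of at least two vertices. A set of vertices is *independent* if it contains no edge. We write $\operatorname{ind}(G)$ for the largest size of an independent set.

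**2.3 Standard Facts.** The only hardness results used in the main theorem are the NP-completeness of 3SAT, independent set in graphs, and exact cover by 3-sets [4]. The last problem asks whether a given family of triples contains a partition of $\{1,\dots,3k\}$. To choose primes we use Bertrand's postulate: for every integer $r\ge1$ there is a prime in $(r,2r]$.

## 3 Problem Definitions

We use the cost model of [1]. A *dictionary* $H$ is a set of patterns. An *encoding* of $D$ replaces pairwise disjoint instances of these patterns by pointers. Its *description length* charges $|P|+1$ for each $P\in H$, $|P|+1$ for each pointer to $P$, and $2$ for each event that is not replaced.

**Definition 1. (Compressing Patterns Problem)** *Given $D$ and a set of candidate patterns, find a dictionary of candidates whose best encoding has minimum description length.*

**Definition 2. (Optimal Encoding Problem)** *Given $D$ and $H$, find an encoding of minimum description length.*

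Let $f^*(P)$ be the largest number of pairwise disjoint instances of $P$ in $D$. The *benefit* of $P$ is defined in [1] as
$$C^*(P)=f^*(P)|P|-f^*(P)-|P|=(f^*(P)-1)(|P|-1)-1 .$$

**Definition 3. (Most Compressing Pattern Problem)** *Given $D$, find a pattern $P^*$ of maximum benefit. For $0<\alpha\le1$, an $\alpha$-approximation is a polynomial-time algorithm that returns a pattern $P$ with $C^*(P)\ge\alpha\,C^*(P^*)$ whenever $C^*(P^*)>0$.*

## 4 Complexity Analysis

This section proves the main result.

**Theorem 1.**

*(a) The compressing patterns problem and the optimal encoding problem are NP-hard.*

*(b) The most compressing pattern problem is NP-hard.*

*(c) If the most compressing pattern problem has an $\alpha$-approximation for some constant $\alpha>0$, then 3SAT on formulas of size $n$ is solvable in deterministic time $n^{O(\log\log n)}$.*

The three parts give Lemmas 1, 3 and 4 of [1], respectively. For the last, note that $n^{O(\log\log n)}$ is eventually smaller than $2^{n^\varepsilon}$ for every $\varepsilon>0$.

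### 4.1 Dictionaries and Encodings

*Proof of Theorem 1(a).* Take an instance of exact cover. Let $D$ consist of three copies of the sequence $1,2,\dots,3k$, and let the candidates be the given triples, each in increasing order. An encoding with a dictionary $H$ of triples and $r$ pointers has length
$$18k+4|H|-2r .$$
The pointers within one copy stand for disjoint triples, so $r\le3k$ and $r\le3|H|$.

If $H$ is fixed to be the whole family, an optimal encoding has $r=3k$ exactly when an exact cover exists.

If $H$ is free, the length is at least $18k-2r/3\ge16k$. Equality requires $r=3k$ and $|H|=k$, and is attainable exactly when $H$ is an exact cover. So if an exact cover exists, every optimal dictionary is one. ∎

### 4.2 The Most Compressing Pattern

Let $G=(V,E)$ be a hypergraph. Order $V$, and write $\langle A\rangle$ for the increasing listing of a set $A\subseteq V$. The *tests* of $G$ are the sequence $\langle V\rangle$ and, for each edge $\{v_1<\dots<v_r\}$, the concatenation of $r$ segments
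$$\langle V\setminus\{v_1\}\rangle\,\langle V\setminus\{v_2\}\rangle\cdots\langle V\setminus\{v_r\}\rangle .$$
For graphs this is Maier's construction [5]. Table 1 gives an example.

Table 1: The tests of a hypergraph on $\{1,2,3,4\}$ with two edges

| Origin | Test |
|---|---|
| vertex set | 1234 |
| edge $\{1,2\}$ | 234 134 |
| edge $\{2,3,4\}$ | 134 124 123 |

**Lemma 1.** *The common subsequences of the tests are exactly the sequences $\langle I\rangle$ with $I$ independent.*

*Proof.* An independent set misses a vertex of every edge, so its listing fits inside one segment of that edge's test. It also fits inside $\langle V\rangle$.

Conversely, every subsequence of $\langle V\rangle$ has the form $\langle A\rangle$. It remains to show that the listing $v_1\cdots v_r$ of an edge does not occur in its own test. Segment $j$ lacks $v_j$, so by induction on $j$, any instance places $v_j$ after segment $j$. For $j=r$ this is impossible. ∎

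The tests are not yet a suitable database, because a pattern could fail a few of them at little cost, or occur many times in one. We handle both problems by concatenating many tests, chosen pairwise independently.

**Lemma 2.** *From $G$ one can build in polynomial time a database with $C^*(P^*)>0$ and the following property. For every $0<\alpha\le1$, any pattern $P$ with $C^*(P)\ge\alpha\,C^*(P^*)$ yields, in polynomial time, an independent set of size greater than $\alpha\operatorname{ind}(G)-1$.*

*Proof.* There are $m=|E|+1$ tests, each of length at most $\ell=|V|^2$. Choose a prime $p$ with $4m\ell^2<p\le8m\ell^2$. Repeat the tests cyclically to form a list $T_0,\dots,T_{p-1}$ indexed by the field $\mathbb F_p$. Each test appears at least $\lfloor p/m\rfloor\ge p/(2m)$ times.

Take $p$ disjoint copies of the alphabet $V$, and write $T^{(x)}$ for the sequence $T$ spelled in copy $x$. The database consists of the $p^2$ sequences
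$$S_{a,b}=T_{b}^{(0)}\;T_{a+b}^{(1)}\;T_{2a+b}^{(2)}\cdots T_{(p-1)a+b}^{(p-1)},\qquad a,b\in\mathbb F_p .$$
Thus *block* $x$ of $S_{a,b}$ holds the test $T_{ax+b}$.

*Lower bound.* Let $I$ be a maximum independent set. By Lemma 1, the pattern $\langle I\rangle^{(0)}\cdots\langle I\rangle^{(p-1)}$ occurs in all $p^2$ sequences. Since $1\le|I|<p$ and $p>4$,
$$C^*(P^*)\ \ge\ p^3|I|-p^2-p|I|\ >\ p^3\bigl(\operatorname{ind}(G)-\tfrac12\bigr)\ >\ 0. \tag{1}$$

*Upper bound.* Let $P$ be any pattern over this alphabet. Let $P_x$ be its subsequence of symbols from copy $x$, read as a sequence over $V$. Among the $P_x$ that are increasing listings of independent sets, take a longest one and output that set. If there is none, output the empty set. Let $s$ be the size of the output.

Choose $a,b$ uniformly and independently, and let $K$ be the largest number of disjoint instances of $P$ in $S_{a,b}$. Then $f^*(P)=p^2\,\mathbb E[K]$. For $k\ge1$, define
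$$B_k=\{x:\ k|P_x|>s\},$$
a set that does not depend on $a,b$. If $K=k$, each nonempty $P_x$ has $k$ disjoint instances in $T_{ax+b}$, so $k|P_x|\le\ell$. In that case $k\le\ell$ and
$$k|P|\le ps+\ell\,|B_k| . \tag{2}$$

For every $x\in B_k$, some test fails to contain $k$ disjoint instances of $P_x$. For $k=1$ this follows from Lemma 1, because $|P_x|>s$. For $k\ge2$ the test $\langle V\rangle$ fails, because it repeats no symbol and $P_x$ is nonempty.

Let $X$ count the $x\in B_k$ for which $T_{ax+b}$ fails in this sense. The values $ax+b$, for $x\in\mathbb F_p$, are uniform and pairwise independent. Hence $\mathbb E[X]\ge|B_k|/(2m)$ and $\operatorname{Var}X\le\mathbb E[X]$. The event $K=k$ forces $X=0$, so for nonempty $B_k$ Chebyshev's inequality gives
$$\Pr[K=k]\ \le\ \frac{\operatorname{Var}X}{\mathbb E[X]^2}\ \le\ \frac{2m}{|B_k|}. \tag{3}$$

Combining (2) and (3),
$$\mathbb E\bigl[K|P|\bigr]\ \le\ ps+\sum_{k=1}^{\ell}\ell\,|B_k|\Pr[K=k]\ \le\ ps+2m\ell^2\ <\ p\bigl(s+\tfrac12\bigr).$$
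Therefore $C^*(P)\le f^*(P)|P|<p^3(s+\frac12)$. If $C^*(P)\ge\alpha\,C^*(P^*)$, then (1) gives $s+\frac12>\alpha(\operatorname{ind}(G)-\frac12)$, and so $s>\alpha\operatorname{ind}(G)-1$. ∎

*Proof of Theorem 1(b).* Apply Lemma 2 to a graph, with $\alpha=1$. A most compressing pattern yields a maximum independent set. ∎

**Note:** The reduction never computes $f^*(P)$, so it does not rely on the leftmost-instance rule in Lemma 2 of [1]. That rule can undercount: it finds one instance of $aba$ in $ababaa$, although two disjoint ones exist. Our proof also applies if the benefit is defined by that count, since (1) uses only one instance per sequence.

### 4.3 Inapproximability

It remains to create a gap for independent sets in hypergraphs. We represent a truth assignment by the value table of a low-degree polynomial. Any sufficiently dense part of a table assigns a value to every variable by interpolation, and the edges forbid the values that violate a clause.

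**Lemma 3.** *Let $\varphi$ be a 3SAT formula of size $n\ge2$, let $d=\lceil\log_2n\rceil$, and let $q>d$ be a prime. In time $q^{O(d)}$ one can build a hypergraph $G$ such that $\operatorname{ind}(G)\ge q^d$ if $\varphi$ is satisfiable, and $\operatorname{ind}(G)<2dq^{d-1}$ otherwise.*

*Proof.* Name the variables by distinct points $u\in\{0,1\}^d\subseteq\mathbb F_q^d$. The vertices of $G$ are all pairs $(y,c)$ of a point $y\in\mathbb F_q^d$ and a value $c\in\mathbb F_q$.

A *reading* of the variable $u$ is a set of $d+1$ vertices whose points are distinct and lie on one line through $u$. Write it as
$$\{(u+t_0w,\,c_0),\dots,(u+t_dw,\,c_d)\},\qquad w\ne0 .$$
There is a unique polynomial $g$ of degree at most $d$ with $g(t_j)=c_j$ for all $j$. The reading *reports* false if $g(0)=0$, and true otherwise. Rescaling $w$ does not change the report.

There are two kinds of edges.

1. Any two vertices with the same point form an edge.
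2. Take a clause, and for each of its literals take a reading of its variable whose report makes that literal false. Every union of readings obtained in this way is an edge.

Each variable has at most $q^d(q^2)^{d+1}$ readings, and there are at most $n\le q^d$ clauses, each with at most three literals. So $G$ can be listed in time $q^{O(d)}$.

Suppose $\varphi$ has a satisfying assignment. The polynomial
$$F(y)=\sum_{u\text{ true}}\ \prod_{j:\,u_j=1}y_j\prod_{j:\,u_j=0}(1-y_j)$$
has degree at most $d$, and equals $1$ at true variables and $0$ at false ones. The set $I=\{(y,F(y)):y\in\mathbb F_q^d\}$ has size $q^d$ and contains no edge of the first kind. For a reading of $u$ inside $I$, uniqueness of interpolation gives $g(t)=F(u+tw)$, so the reading reports the assigned value of $u$. Since every clause is satisfied, $I$ contains no edge of the second kind.

Conversely, let $I$ be independent with $|I|\ge2dq^{d-1}$. Its vertices have distinct points. For each variable $u$, the lines through $u$ cover $\mathbb F_q^d$, and their number is $(q^d-1)/(q-1)<2q^{d-1}$. One of them therefore carries more than $d$ points of $I$, so $I$ contains a reading of $u$. Fix one such reading for every variable, and give the variable the reported value. If this assignment violated a clause, the readings of that clause's variables would form an edge inside $I$. Hence $\varphi$ is satisfiable. ∎

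*Proof of Theorem 1(c).* Given $\varphi$, choose a prime $q\ge3d/\alpha$ with $q=O(d)$. Build $G$ by Lemma 3, build its database by Lemma 2, and run the $\alpha$-approximation. If $\varphi$ is satisfiable, we obtain an independent set of size greater than
$$\alpha q^d-1\ \ge\ 3dq^{d-1}-1\ \ge\ 2dq^{d-1}.$$
Otherwise no independent set of that size exists. This decides $\varphi$ in time $q^{O(d)}=n^{O(\log\log n)}$. ∎

A randomized approximation would likewise give a randomized algorithm for 3SAT with this running time.

**Note:** Theorem 1 is now proved. If PCP results are allowed, Lemma 2 gives more: unless P = NP, there is no $N^{-1/60}$-approximation, where $N$ is the number of events. Indeed, a graph on $v\ge2$ vertices gives $p\le8v^6$ and $N\le p^3\ell\le v^{29}$. Such an algorithm would find an independent set of size greater than $\operatorname{ind}(G)/\sqrt v-1$. Taking a single vertex when that set is empty achieves the ratio $2\sqrt v$. Zuckerman [6] proved that achieving the ratio $v^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

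## 5 Related work

The relevant work falls into three groups: the complexity of compression-based mining, common subsequence problems, and reductions that create gaps with codes.

In the first group, the problems and the hardness claims reproved here are due to Lam et al. [1]. They derive them from textual substitution [7], maximum tiling [8] and maximum edge biclique [2]. Our statements concern the cost model of [1], and we make no claim about that of the later journal version [9].

In the second group, Maier [5] proved the longest common subsequence problem NP-hard using one sequence per graph edge. Lemma 1 extends his construction to larger edges. Jiang and Li [10] showed that this problem inherits the inapproximability of clique. A common subsequence must occur in every sequence and gains nothing from repeated occurrences, whereas a compressing pattern may trade length for frequency. Lemma 2 bridges this difference with the two-point sampling of Chor and Goldreich [11].

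In the third group, the closest precedent for Lemma 3 is Marx's proof of parameterized inapproximability for Threshold Set [12]. The idea of reading a solution as a partly erased codeword, and forbidding the subsets that decode to a violation, appears there with Reed–Solomon codes. We combine it with interpolation along lines, which goes back to Beaver and Feigenbaum [13], so that the forbidden subsets have logarithmic size. Codes also create gaps for parameterized clique in the work of Lin [14] and of Lin, Ren, Sun and Wang [15]. Chen, Feng, Laekhanukit and Liu [16] do so without local testing.

Feige et al. [17] used multilinear extensions to prove clique hard to approximate under an assumption of the same form as ours. Their proof needs a multilinearity test and a sum-check protocol. Large edges let us omit both, because Lemma 3 never has to show that a large independent set agrees with a single polynomial.

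## 6 Conclusions and future work

We have proved the three compression problems NP-hard, and excluded constant-factor approximation of the most compressing pattern unless 3SAT is solvable in time $n^{O(\log\log n)}$. Beyond classical NP-completeness, the argument needs only elementary tools. Its one superpolynomial step is Lemma 3, whose field size grows with $\log n$. We leave open whether an equally elementary argument gives inapproximability from P ≠ NP alone.

## References

[1] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining Compressing Sequential Patterns. SIAM SDM 2012.

[2] C. Ambühl, M. Mastrolilli, O. Svensson. Inapproximability Results for Maximum Edge Biclique, Minimum Linear Arrangement, and Sparsest Cut. SIAM J. Computing 40(2): 567–596, 2011.

[3] S. Khot. Ruling Out PTAS for Graph Min-Bisection, Dense k-Subgraph, and Bipartite Clique. SIAM J. Computing 36(4), 2006.

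[4] M. R. Garey, D. S. Johnson. Computers and Intractability. Freeman, 1979.

[5] D. Maier. The Complexity of Some Problems on Subsequences and Supersequences. J. ACM 25(2): 322–336, 1978.

[6] D. Zuckerman. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 2007.

[7] J. A. Storer, T. G. Szymanski. Data Compression via Textual Substitution. J. ACM 29(4), 1982.

[8] F. Geerts, B. Goethals, T. Mielikäinen. Tiling Databases. Discovery Science 2004.

[9] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining Compressing Sequential Patterns. Statistical Analysis and Data Mining 7(1): 34–52, 2014.

[10] T. Jiang, M. Li. On the Approximation of Shortest Common Supersequences and Longest Common Subsequences. SIAM J. Computing 24(5), 1995.

[11] B. Chor, O. Goldreich. On the Power of Two-Point Based Sampling. J. Complexity 5(1), 1989.

[12] D. Marx. Completely Inapproximable Monotone and Antimonotone Parameterized Problems. CCC 2010. arXiv:1711.03886.

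[13] D. Beaver, J. Feigenbaum. Hiding Instances in Multioracle Queries. STACS 1990.

[14] B. Lin. Constant Approximating k-Clique is W[1]-hard. STOC 2021.

[15] B. Lin, X. Ren, Y. Sun, X. Wang. Improved Hardness of Approximating k-Clique under ETH. arXiv:2304.02943, 2023.

[16] Y. Chen, Y. Feng, B. Laekhanukit, Y. Liu. Simple Combinatorial Construction of the $k^{o(1)}$-Lower Bound for Approximating the Parameterized k-Clique. arXiv:2304.07516, 2023.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive Proofs and the Hardness of Approximating Cliques. J. ACM 43(2), 1996.
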